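# Lotteries Make Distribution-Free Screening Nearly as Efficient as Trusting the Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening algorithm uses a classifier and $n$ labeled examples to reduce a pool of $m$ candidates to a shortlist with $k$ qualified candidates in expectation. Threshold rules are optimal when the classifier is monotone, but a distribution-free guarantee cannot rely on monotonicity. We ask what this costs.

For threshold rules the cost is unbounded: certifying a shortlist of a given size takes $\Omega(m)$ labels, where an algorithm that assumes monotonicity needs $O(1)$. For lotteries, which shortlist each candidate with a score-dependent probability, the cost essentially disappears. If the very top candidates are equally likely to be qualified, the best distribution-free algorithm meets a size budget with exactly the same probability as the best algorithm that assumes monotonicity, for every $n$. We identify this probability. We also give a single distribution-free algorithm that is near-optimal for every monotone classifier and every budget. Its label complexity is optimal up to a logarithmic factor and, at high confidence, has the optimal leading constant.

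## 1 Introduction

Recruiters, trial coordinators and search engines can examine only a small fraction of their candidates in detail, so they often let a classifier draw up a shortlist. Wang, Joachims and Gomez Rodriguez [1] showed how to attach a guarantee to this step. Their algorithm, Calibrated Subset Selection (CSS), uses calibration data to choose a score threshold. With probability $1-\alpha$, the resulting shortlists contain at least $k$ qualified candidates in expectation.

Monotonicity plays two different roles in their analysis. It justifies using a threshold, but it is deliberately not used in the guarantee. This raises a question that does not seem to have been studied: *how much shorter could the shortlist be if the guarantee were allowed to trust the classifier's ranking?*

One would expect a large difference. If ten candidates are shortlisted from a million, a calibration set of moderate size probably contains nobody above the threshold. An algorithm that trusts the ranking can extrapolate from lower scores, and a distribution-free algorithm cannot. We show that randomization can replace this extrapolation. There is a hint of this in [1], where a baseline that randomizes within a bin beats CSS on a pure-noise classifier.

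**Our Contributions.** We first show that every distribution-free threshold algorithm needs $\Omega(m/s)$ labels to certify a shortlist of size $s$ (Proposition 1).

We then show that a monotone rule for committing to a budget needs to be valid for just one pure-noise classifier. Any such rule can be paired with a lottery that makes it valid for all classifiers, with no loss in level or power (Theorem 2). This gives the exact optimum when the top candidates are equally likely to be qualified, and bounds the value of trust in general (Theorem 4).

Finally, we develop Calibrated Lottery Selection (CLS), which needs neither a budget nor a guess of the distribution. It competes with all algorithms that assume monotonicity at once (Theorem 6 and Corollary 7). Its logarithmic overhead cannot be reduced to a constant (Proposition 8).

**Further Related Work.** Tolerance limits [2] and risk control [3] calibrate a threshold more tightly than CSS. Proposition 1 applies to every such method.

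In policy learning, it is known that randomized policies can pass significance tests more easily [4, 5]. Bastani et al. [5] derive clipped linear policies, similar in shape to those in Proposition 3, that optimize an expected $z$-score on held-out data. Cheng et al. [6] select and certify a subgroup from a single sample. Bastani et al. [7] show, for deterministic policies and a restricted class of algorithms, that finding a good policy can be harder than detecting that one exists. Theorem 2 gives a setting where these two tasks are exactly equivalent.

Our proofs use several existing ideas. Koning and van Meer [8] turn a test into a sequential one through its Doob martingale, and averaging sequentially chosen rules is the online-to-batch idea [9]. Proposition 3 computes a reverse information projection [10]. Wang [11] uses such projections to find the optimal rate for certifying one fixed policy, whereas we must also choose the policy. Likelihood statistics of convex minorants were studied by Groeneboom and Pyke [12]. Proposition 8 follows the lower bound for monotone cones of Wei et al. [13].

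## 2 Problem Formulation

Candidates are i.i.d., with features $X$, a label $Y\in\{0,1\}$ and a score $f(X)$. Let $T\in(0,1]$ be the population quantile of the score, with ties broken at random, so that $T$ is uniform. We assume that $T$ is observed, which requires only unlabeled data. With finitely many unlabeled scores, one can instead use each candidate's randomized rank among a fresh batch of them. That rank is also exactly uniform, so all our validity guarantees apply to it.

The distribution $P_\mu$ of $(T,Y)$ is determined by $\mu(t)=\Pr(Y=1\mid T=t)$. The classifier is *monotone* if $\mu$ is nondecreasing, and *pure noise* if $\mu$ is constant.

A *policy*, or *lottery*, is a function $p:(0,1]\to[0,1]$ giving the probability that a candidate is shortlisted. Its expected size and its expected number of qualified candidates are
$$\operatorname{size}(p)=m\int p,\qquad \operatorname{qual}_\mu(p)=m\int p\mu .$$
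This covers policies that inspect the whole pool, such as taking the top $s$ scores. For these, let $p(t)$ be the probability that a randomly chosen pool member with quantile $t$ is selected, which does not depend on $\mu$. A *threshold rule* has $p(t)=\mathbb I\{t\ge t_0\}$.

An *algorithm* receives i.i.d. calibration data $\mathcal D=(T_i,Y_i)_{i\in[n]}$ and, possibly at random, returns a policy or abstains. Abstaining counts as size $\infty$. Consider the guarantee
$$P_\mu\big(\text{the algorithm returns } p \text{ with } \operatorname{qual}_\mu(p)<k\big)\le\alpha. \tag{1}$$
We distinguish two kinds of algorithms at level $\alpha\in(0,1)$:

(i) a *distribution-free* algorithm satisfies (1) for every $\mu$;

(ii) a *trusting* algorithm satisfies (1) for every nondecreasing $\mu$.

For a budget $s\in(k,m)$, write
$$\sigma=s/m,\qquad \kappa=k/m,\qquad \lambda=k/s .$$
Let $W_{\rm df}(\mu)$ and $W_{\rm tr}(\mu)$ be the suprema of $P_\mu(\operatorname{size}\le s)$ over the two kinds of algorithms. The difference $W_{\rm tr}(\mu)-W_{\rm df}(\mu)\ge0$ is the value of trusting the classifier.

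We encode $(t,y)$ by the signed quantile $z=(2y-1)t$ and write $g(z)$ and $g(t,y)$ interchangeably.

## 3 Impossibility of Short Shortlists with Threshold Rules

A trusting algorithm loses nothing by using thresholds. Under monotonicity, replacing a policy by the threshold rule of the same size cannot lower its quality. For a distribution-free algorithm, the restriction is severe. All proofs are in Appendix A.

**Proposition 1.** *If a distribution-free algorithm returns only threshold rules, then $P_\mu(\operatorname{size}\le s)\le\alpha+ns/m$ for every $\mu$. For CSS, moreover,*
$$P_\mu(\operatorname{size}\le s)\le \frac sm\sqrt{\frac{2n}{\ln(2/\alpha)}} .$$

Thus thresholds need $\Omega(m/s)$ labels and CSS needs $\Omega(m^2/s^2)$, however accurate the classifier is. In contrast, if $\mu$ exceeds $k/s$ on the top decile, a trusting algorithm can verify this with a number of labels that does not depend on $m$.

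A uniform lottery over the top decile also passes this particular test, without any assumption. The question is whether lotteries can keep up with every use of monotonicity.

## 4 Optimal Screening Algorithms for a Given Budget

**A Lossless Conversion from Tests to Lotteries.** Let $\bar Z_i=(2Y_i-1)\min\{T_i,1-\sigma\}$. A *monotone rule* is a function $\varphi(\bar Z_1,\dots,\bar Z_n)\in[0,1]$ that is nondecreasing in each argument. It specifies the probability of committing to the budget $s$. This probability can only rise when a label changes to $1$, a qualified example moves up, or an unqualified example moves down. Positions within the top $\sigma$ fraction are not distinguished.

Write $\mathbb E_\lambda$ for expectation under the pure-noise classifier $\mu\equiv\lambda$.

**Theorem 2.** *For a monotone rule $\varphi$, the following are equivalent.*

1. $\mathbb E_\lambda[\varphi]\le\alpha$.
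2. *Some trusting algorithm has $\Pr(\operatorname{size}\le s\mid\mathcal D)=\varphi$.*
3. *Some distribution-free algorithm has $\Pr(\operatorname{size}\le s\mid\mathcal D)=\varphi$.*

Algorithm 1 performs the conversion. It views $\varphi$ as the final wealth of a gambler who bets on the labels one at a time. It then shortlists each score in proportion to the total stake the gambler was prepared to place on it.

> **Algorithm 1: From a monotone rule to a lottery**
>
> 1. Let $M_i(z_1,\dots,z_i)$ be the average of $\varphi$ over the remaining $n-i$ examples, drawn from $P_\lambda$.
> 2. For $i\in[n]$, set $G_i(z)=M_i(Z_1,\dots,Z_{i-1},z)/M_{i-1}(Z_1,\dots,Z_{i-1})$, or $G_i\equiv1$ if the denominator is zero.
> 3. Set $b_i(t)=G_i(t,1)-G_i(t,0)$ and $b=\sum_i b_i$.
> 4. With probability $\varphi$, return $p=\sigma b/\!\int b$, or $p\equiv\sigma$ if $\int b=0$. Otherwise abstain.

The same data choose the lottery and certify it, with no correction for the choice.

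**The Value of Trust.** To compare against all trusting algorithms, we identify the hardest distribution to rule out. It turns out to be monotone itself, so assuming monotonicity does not exclude it.

Call a function of $z$ *unimodal* if it is nondecreasing on an initial interval and nonincreasing on the rest. Call $\mu$ *regular* for the budget $s$ if it is nondecreasing, is bounded away from $0$ and $1$, and satisfies $\int_{1-\sigma}^1\mu>\kappa$.

**Proposition 3.** *Let $\mu$ be regular. There are $\ell\in(0,1)$, $\gamma>0$ and a nondecreasing $\nu$ with values in $(0,1)$ such that the lottery*
$$p(t)=\min\left\{1,\ \frac{(\mu(t)-\ell)_+}{\gamma\,\ell(1-\ell)}\right\} \tag{2}$$
*has the following properties.*

1. *$\int p=\sigma$ and $\int p\nu=\kappa$. Every policy $q$ with $\int q\le\sigma$ has $\int q\nu\le\kappa$.*
2. *The likelihood ratio $g^\star=dP_\mu/dP_\nu$ is $g^\star(t,y)=1+\gamma p(t)(y-\nu(t))$.*
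3. *$g^\star$ is unimodal in $z$, and $\sup g^\star\le2g^\star(1)$.*

**Theorem 4.** *Let $\mu$ be nondecreasing, and let $\tau=\int_{1-\sigma}^1(\mu(t)-\mu(1-\sigma))\,dt\le s/m$. For all $n$ and $\alpha$,*
$$0\le W_{\rm tr}(\mu)-W_{\rm df}(\mu)\le\min\{2n\tau,\ 1/4\}.$$
*If $\tau=0$, both suprema are attained, and both equal the power of the level-$\alpha$ Neyman–Pearson test of $P^n_{\min\{\mu,\lambda\}}$ against $P^n_\mu$.*

For a classifier with finitely many scores, $\tau=0$ as soon as the top bin holds more than $s$ candidates in expectation. Trust is then worth exactly nothing. For every monotone classifier, its value vanishes as $ns/m\to0$. This is precisely the regime in which distribution-free thresholds do no better than ignoring the data.

## 5 A Near-Optimal Screening Algorithm for All Budgets

The optimal algorithms of Theorem 4 are valid everywhere, but they are tuned to one $\mu$ and one $s$. We now remove the tuning. CSS rests on an additive error bound that holds for all thresholds. Proposition 3 suggests using a multiplicative bound that holds for all unimodal functions.

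For $g\ge0$, let $\widehat g$ be the geometric mean of the $n$ numbers that remain after deleting a largest one from $g(Z_1),\dots,g(Z_n),g(1)$. Let
$$c=c(\alpha,n)=\Big(\sqrt{\ln(1/\alpha)}+\sqrt{12\ln(n+1)}\Big)^2 .$$

**Proposition 5.** *For every $\mu$, with probability at least $1-\alpha$,*
$$\mathbb E_\mu[g(Z)]\ge e^{-c/n}\,\widehat g$$
*holds simultaneously for all unimodal $g\ge0$.*

If $g(t,y)=h(t)+y\,p(t)$, then $\int p\mu=\mathbb E_\mu[g]-\int h$. So Proposition 5 gives a lower bound on the quality of $p$, with $h$ acting as a control variate.

> **Algorithm 2: Calibrated Lottery Selection (CLS)**
>
> **Input:** $k,m,\alpha,\mathcal D$.
>
> 1. Minimize $\int p$ over $p:(0,1]\to[0,1]$ and $h:(0,1]\to[0,n]$, subject to $g(t,y)=h(t)+y\,p(t)$ being unimodal in $z$ and
> $$e^{-c/n}\,\widehat g-\int h\ \ge\ k/m. \tag{3}$$
> 2. Return the minimizing $p$. Abstain if there is no feasible pair.

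The minimum is attained and can be found by solving $O(n)$ convex programs in $O(n)$ variables (Appendix A.6). Scaling down $(h,p)$ shows that, for fixed data, the size of the CLS shortlist never increases with $m$.

**Theorem 6.** *CLS is distribution-free at level $\alpha$. Moreover, let $\mathcal A$ be any trusting algorithm at level $\alpha'$ that uses $n$ labels. Then, for every nondecreasing $\mu$ and every budget $s$,*
$$P_\mu\big(\operatorname{size}(\mathrm{CLS})\le s\big)\ \ge\ P_\mu\big(\operatorname{size}(\mathcal A)\le s\big)-2e^{c}\alpha' .$$

Thus, up to an error $\varepsilon$, the CLS shortlist is stochastically no longer than that of any trusting algorithm run at the stricter level $\varepsilon e^{-c}/2$. At equal levels, the comparison can be expressed in labels.

**Corollary 7.** *Let $\mu$ be regular for $s$, and let all algorithms have level $\alpha$.*

1. *Let $\alpha\le1/8$. If some trusting algorithm with $n_0$ labels has size at most $s$ with probability at least $1-\alpha$, then so does CLS with $n$ labels whenever*
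$$n\ge n_0\left(12+75\,\frac{\ln(n+1)}{\ln(1/\alpha)}\right).$$
2. *Fix $\beta\in(0,1)$ and let $K=\mathrm{KL}(P_\mu\|P_\nu)$, with $\nu$ from Proposition 3. As $\alpha\to0$, the least number of labels giving size at most $s$ with probability at least $1-\beta$ is $(1+o(1))\ln(1/\alpha)/K$. This holds both for CLS and for the best trusting algorithm.*

Some overhead that grows with $n$ is unavoidable. It comes from not knowing $\mu$, and trusting algorithms pay it too.

**Proposition 8.** *There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Let $s=2k$, $m\ge sn$, $\alpha\le1/4$ and $\alpha'=\exp(-c_0\sqrt{\ln n/\ln\ln n})$. For every trusting algorithm at level $\alpha$, there is a nondecreasing $\mu$ under which it has size at most $s$ with probability at most $1/2$. Under the same $\mu$, some distribution-free algorithm at level $\alpha'$ has size at most $s$ with probability at least $1-\alpha'$.*

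## 6 A Numerical Example

Let $m=10^6$, $k=5$, $s=10$ and $\alpha=0.1$. Let $\mu=0.9$ on the top decile and $\mu=0.1$ elsewhere. The table bounds the number of labels needed to meet the budget with probability $0.9$. The entries are proved bounds (Appendix A.9), and all four rows concern distribution-free algorithms.

| Algorithm | Labels |
|---|---|
| CSS | more than $10^{10}$ |
| Any threshold algorithm, even tuned to $\mu$ | at least $80{,}000$ |
| CLS, untuned | at most $7{,}000$ |
| Algorithm 1, tuned to $\mu$ | at most $220$ |

The first two entries grow with $m$, and the last two do not.

## 7 Conclusions

Thresholds are optimal when a classifier is known to be monotone, but they can be arbitrarily wasteful when the shortlist must be certified without that knowledge. Lotteries recover what the assumption would have provided, exactly in the setting of Theorem 2 and nearly in general. Their advantage lies in what can be certified: if the classifier really is monotone, a threshold of the same size selects at least as many qualified candidates.

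Two questions remain open. We do not know whether $W_{\rm tr}=W_{\rm df}$ when $\tau>0$. There is also a gap between the $\ln n$ overhead of CLS and the $\sqrt{\ln n/\ln\ln n}$ lower bound.

## A Proofs

We use three elementary facts.

**(F1)** Replacing $\mu$ by $\nu$ changes the probability of any event determined by $\mathcal D$ and independent randomness by at most $n\int|\mu-\nu|$. This follows by coupling the labels.

**(F2)** Suppose $\nu$ is nondecreasing and $\int q\nu\le\kappa$ whenever $\int q\le\sigma$. Then every trusting algorithm at level $\alpha$ has $P_\nu(\operatorname{size}\le s)\le\alpha$. Indeed, every policy of size at most $s$ has quality below $k$ under $(1-\varepsilon)\nu$. Apply (1), and let $\varepsilon\to0$ using (F1).

**(F3)** Let $g=dP_\mu/dP_\nu$, $\Lambda=\prod_i g(Z_i)$ and $A=\mathbb E_\nu\sqrt g$. Since $\mathbb E_\nu\sqrt\Lambda=A^n$,
$$P_\nu(\Lambda\ge1)\le A^n,\qquad P_\mu(\Lambda<x)=\mathbb E_\nu[\Lambda\,\mathbb I\{\Lambda<x\}]\le\sqrt x\,A^n .$$

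### A.1 Proof of Proposition 1

Under $\nu(t)=\mu(t)\mathbb I\{t<1-\sigma\}$, every threshold rule of size at most $s$ has quality zero. Hence $P_\nu(\operatorname{size}\le s)\le\alpha$, and (F1) gives the first claim.

CSS picks the largest $t$ such that
$$\frac1n\sum_iY_i\,\mathbb I\{T_i\ge t\}\ge\kappa+\sqrt{\frac{\ln(2/\alpha)}{2n}} .$$
If its size is at most $s$, this inequality holds at $t=1-\sigma$. There the left side has mean at most $\sigma$, so Markov's inequality gives the second claim. ∎

### A.2 Proof of Theorem 2

Statement 3 implies statement 2 by definition, and 2 implies 1 by (F2) with $\nu\equiv\lambda$. Assume 1 and consider Algorithm 1.

*The output is a policy of size $s$.* Each $G_i$ is a nondecreasing function of $(2y-1)\min\{t,1-\sigma\}$. So $b$ is nonnegative, nondecreasing and constant on $[1-\sigma,1]$. Therefore $\int b\ge\sigma\sup b$, which gives $p\le1$. Also $\int p=\sigma$.

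*The algorithm is valid.* Fix any $\mu$. Under $P_\lambda$, the sequence $M_i$ is a nonnegative martingale, so it stays at zero once it reaches zero. Thus
$$\varphi=M_0\prod_iG_i(Z_i)$$
almost surely under $P_\lambda$. Since $0<\lambda<1$, we have $P_\mu\ll P_\lambda$, so this also holds almost surely under $P_\mu$.

The function $G_i$ is determined by the first $i-1$ examples and has mean one under $P_\lambda$. Hence
$$c_i:=\mathbb E_\mu[G_i(Z_i)\mid Z_1,\dots,Z_{i-1}]=1+\int b_i(\mu-\lambda)\ \ge0 .$$
Let $R=\prod_iG_i(Z_i)/c_i$. If $c_i=0$, then $G_i(Z_i)=0$ almost surely, and we set that factor to $1$. Then $\mathbb E_\mu R=1$ and, using $x\le e^{x-1}$,
$$\varphi=M_0R\prod_ic_i\ \le\ \alpha R\,\exp\Big(\int b(\mu-\lambda)\Big).$$
If $\operatorname{qual}_\mu(p)<k$, then $\int b(\mu-\lambda)\le0$. The probability of returning such a policy is therefore
$$\mathbb E_\mu\big[\varphi\,\mathbb I\{\operatorname{qual}_\mu(p)<k\}\big]\le\alpha\,\mathbb E_\mu R=\alpha .\qquad∎$$

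### A.3 Proof of Proposition 3

For $u,v\in(0,1)$, let
$$D(u,v)=\frac{u-v}{v(1-v)}=\frac uv-\frac{1-u}{1-v}.$$
This function is continuous and increasing in $u$. In $v$, it decreases strictly from $+\infty$ to $-\infty$. So $D(u,v)=\gamma$ has a unique root $v=\psi_\gamma(u)<u$, which is increasing in $u$ and continuous in $\gamma$.

Given $(\ell,\gamma)$, define $p$ by (2) and set
$$\nu=\min\{\mu,\max\{\ell,\psi_\gamma(\mu)\}\}.$$
Both $p$ and $\nu$ are nondecreasing. There are three cases:

- where $p=0$, we have $\nu=\mu\le\ell$;
- where $0<p<1$, we have $\nu=\ell$;
- where $p=1$, we have $\nu=\psi_\gamma(\mu)\ge\ell$.

In each case, for every policy $q$,
$$D(\mu,\nu)=\gamma p,\qquad (p-q)(\nu-\ell)\ge0. \tag{4}$$
Integrating the second relation gives $\int q\nu\le\int p\nu$ whenever $\int q\le\int p$.

*Part 1.* It remains to arrange that $\int p=\sigma$ and $\int p\nu=\kappa$. For fixed $\gamma$, the function $p$ is pointwise continuous and nonincreasing in $\ell$, and $\int p$ runs from $1$ to $0$. Choose $\ell$ with $\int p=\sigma$. All such choices give the same $p$ almost everywhere and hence, by (4), the same $\nu$. So $V(\gamma)=\int p\nu$ is well defined.

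The function $V$ is continuous. Indeed, let $\gamma_j\to\gamma>0$, and pass to a subsequence along which the corresponding $\ell_j$ converge. The limit lies in $(0,1)$, because otherwise $\int p$ would tend to $1$ or $0$. Dominated convergence then gives $V(\gamma_j)\to V(\gamma)$.

By (4), $\gamma p\nu=(\mu-\nu)/(1-\nu)\le1$, so $V(\gamma)\le1/\gamma$. Also $\mu-\nu\le\gamma/4$, so
$$V(\gamma)\ge\int_{1-\sigma}^1\nu\ge\int_{1-\sigma}^1\mu-\gamma/4,$$
which exceeds $\kappa$ for small $\gamma$. Thus $V(\gamma)=\kappa$ for some $\gamma$.

*Part 2.* By (4), $\mu/\nu=1+\gamma p(1-\nu)$ and $(1-\mu)/(1-\nu)=1-\gamma p\nu$.

*Part 3.* For $z=-t<0$, the function $g^\star=1-\gamma p\nu$ is at most $1$ and nondecreasing in $z$. For $z=t>0$, it equals $1+\gamma p(1-\ell)\ge1$ on the initial interval $\{p<1\}$, where it is nondecreasing. On the final interval $\{p=1\}$, it equals $1+\gamma(1-\nu)$ and is nonincreasing. So $g^\star$ is unimodal.

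If $\{p=1\}$ is empty, then $\sup g^\star=g^\star(1)$. Otherwise $\gamma\nu(1)\le1$, so $g^\star(1)\ge\max\{1,\gamma\}$, while $\sup g^\star\le1+\gamma$. ∎

### A.4 Proof of Theorem 4

*The case $\tau=0$.* After a change on a null set, $\mu$ is constant on $[1-\sigma,1]$. Let $\nu=\min\{\mu,\lambda\}$. By (F2), the event $\{\operatorname{size}\le s\}$ of any trusting algorithm is a level-$\alpha$ test of $P_\nu^n$. So $W_{\rm tr}(\mu)$ is at most the Neyman–Pearson power.

The likelihood ratio $g=dP_\mu/dP_\nu$ is
$$g(t,1)=\max\Big\{1,\frac{\mu(t)}\lambda\Big\},\qquad g(t,0)=\min\Big\{1,\frac{1-\mu(t)}{1-\lambda}\Big\}.$$
It is a nonnegative, nondecreasing function of $(2y-1)\min\{t,1-\sigma\}$. The Neyman–Pearson test $\varphi$ is a nondecreasing function of $\prod_ig(Z_i)$, so it is a monotone rule.

Wherever $\nu(t)\ne\lambda$, we have $g(t,0)=g(t,1)=1$. So $g(Z)$ has the same law under $P_\nu$ and $P_\lambda$, and $\mathbb E_\lambda\varphi=\mathbb E_\nu\varphi\le\alpha$. By Theorem 2, a distribution-free algorithm attains the Neyman–Pearson power.

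*The bound $2n\tau$.* Apply the previous case to $\min\{\mu,\mu(1-\sigma)\}$. By (F1), this replacement changes each of $W_{\rm tr}$ and $W_{\rm df}$ by at most $n\tau$.

*The bound $1/4$.* By (F1), we may assume that $\mu$ is bounded away from $0$ and $1$. If $\int_{1-\sigma}^1\mu\le\kappa$, then $W_{\rm tr}(\mu)\le\alpha$ by (F2). A distribution-free algorithm attains this by returning $p\equiv\sigma$ with probability $\alpha$.

Otherwise $\mu$ is regular. Take $p,\nu,g^\star$ from Proposition 3 and let $\Lambda=\prod_ig^\star(Z_i)$. Return $p$ with probability $\min\{1,\alpha\Lambda\}$, and abstain otherwise. If $\operatorname{qual}_{\mu'}(p)<k$, then
$$\mathbb E_{\mu'}g^\star=1+\gamma\Big(\int p\mu'-\kappa\Big)<1,$$
so $p$ is returned with $P_{\mu'}$-probability at most $\alpha$. This algorithm is therefore distribution-free.

For a trusting algorithm, let $\phi=\Pr(\operatorname{size}\le s\mid\mathcal D)$. By (F2), $\mathbb E_\nu\phi\le\alpha$. Since $x(1-\alpha x)\le1/(4\alpha)$,
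$$\mathbb E_\mu\phi\le\mathbb E_\mu\min\{1,\alpha\Lambda\}+\mathbb E_\nu\big[\phi\,\Lambda(1-\alpha\Lambda)_+\big]\le W_{\rm df}(\mu)+\tfrac14 .\qquad∎$$

### A.5 Proof of Proposition 5

We use the following result, which goes back to Sparre Andersen and Spitzer.

**Lemma** (see [14]). *Consider a random walk with $j$ i.i.d. steps from a continuous distribution. The multiset of (length, increment) pairs of the faces of its greatest convex minorant has the following law. The lengths are the cycle lengths of a uniform random permutation of $[j]$. Given the lengths, the increments are independent, and a face of length $d$ has the increment of a $d$-step walk.*

*Step 1: reduction to exponential variables.* Sort the data as $Z_{(1)}<\dots<Z_{(n)}$ and set $Z_{(n+1)}=1$. Let $\Delta_i$ be the $P_\mu$-mass of $[Z_{(i)},Z_{(i+1)}]$. Since $Z$ has no atoms, these are uniform spacings. We may therefore write $\Delta_i=E_i/S$, where $E_0,\dots,E_n$ are i.i.d. standard exponentials with sum $S$.

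For unimodal $g\ge0$, let $a_i=\min\{g(Z_{(i)}),g(Z_{(i+1)})\}$. The sequence $a$ is obtained by deleting a largest entry from $g(Z_{(1)}),\dots,g(Z_{(n+1)})$. Thus it is unimodal and $\prod_ia_i=\widehat g^{\,n}$. Moreover, $g\ge a_i$ on the $i$-th interval, so $\mathbb E_\mu g\ge\sum_ia_i\Delta_i$. The claim is trivial if some $a_i=0$. It therefore suffices to show that $\Pr(\Xi>e^c)\le\alpha$, where
$$\Xi=\sup_{a>0\text{ unimodal}}\ \frac{\prod_ia_i}{(\sum_ia_i\Delta_i)^n}.$$
Normalize so that $\sum_ia_iE_i=n$. The ratio then equals
$$(S/n)^n\prod_ia_i\ \le\ e^{S-n}\prod_ia_i\ =\ e^{E_0}\prod_{i=1}^na_ie^{(1-a_i)E_i}. \tag{5}$$

*Step 2: monotone sequences.* Let $R_j$ be the supremum of $\prod_{i\le j}a_ie^{(1-a_i)E_i}$ over positive nonincreasing sequences, with $R_0=1$. Let $x_i$ be the slope on $[i-1,i]$ of the greatest convex minorant of the walk with steps $E_1,\dots,E_j$.

We have $\sum_iE_i=\sum_ix_i$, and summation by parts gives $\sum_ia_iE_i\ge\sum_ia_ix_i$. Also $ae^{(1-a)x}\le e^{I(x)}$, where $I(x)=x-1-\ln x$. Hence
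$$R_j\le\prod_{\text{faces}}\exp\big(\text{length}\cdot I(\text{slope})\big).$$

Fix $\theta\in(0,1)$ and let $C=1/(1-\theta)$. If $\bar E_d$ is the mean of $d$ standard exponentials, integrating against its gamma density gives
$$\mathbb E\,e^{\theta dI(\bar E_d)}=C\,\frac{J(d/C)}{J(d)},\qquad J(x)=\Gamma(x+1)e^xx^{-x}.$$
By convexity of $\ln\Gamma$, we have $(\ln\Gamma)'(x+1)\ge\ln\Gamma(x+1)-\ln\Gamma(x)=\ln x$. So $J$ is nondecreasing, and the expectation is at most $C$. The lemma now gives
$$\mathbb ER_j^\theta\le\mathbb E\,C^{\#\text{cycles}}=\frac{C(C+1)\cdots(C+j-1)}{j!},$$
which is the coefficient of $x^j$ in $(1-x)^{-C}$.

*Step 3: unimodal sequences.* A unimodal sequence has a nondecreasing part of some length $j$, followed by a nonincreasing part of length $n-j$. The two parts involve independent exponentials, and Step 2 applies to the first part after reversing it. Sum over $j$ in (5) and use $\mathbb Ee^{\theta E_0}=C$. This bounds $\mathbb E\,\Xi^\theta$ by $C$ times the coefficient of $x^n$ in $(1-x)^{-2C}$. That is,
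$$\mathbb E\,\Xi^\theta\le C\prod_{i=1}^n\Big(1+\frac{2C-1}i\Big)\le C(n+1)^{2C-1}\le(n+1)^{3C}.$$

Write $u=\ln(1/\alpha)$ and $v=3\ln(n+1)$. By Markov's inequality, $\Pr(\Xi>e^c)\le\alpha$ provided that
$$c\ge\frac{u+v}\theta+\frac v{1-\theta}.$$
The minimum of the right side over $\theta$ is $(\sqrt{u+v}+\sqrt v)^2\le(\sqrt u+2\sqrt v)^2=c$. ∎

### A.6 Proof of Theorem 6

*The program is finite-dimensional.* Average $h$ and $p$ over each open interval between consecutive points of $\{0,T_1,\dots,T_n,1\}$. This preserves their integrals, their ranges and $\widehat g$. It also preserves unimodality. The cell averages of $g$ are monotone on each side of the cell containing the turning point, and that cell's average is at least the smaller of its neighbors' values.

So it suffices to consider step functions with $O(n)$ values. These form a compact feasible set, and the minimum is attained whenever the set is nonempty. For each position of the turning point the program is convex, because $\widehat g$ is a minimum of $n+1$ geometric means.

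*Validity.* On the event of Proposition 5, every feasible pair satisfies $\int p\mu=\mathbb E_\mu g-\int h\ge\kappa$.

*Comparison.* By (F1), we may assume that $\mu$ is bounded away from $0$ and $1$. If $\mu$ is not regular, then (F2) gives $P_\mu(\operatorname{size}(\mathcal A)\le s)\le\alpha'$, and the claim is immediate.

Otherwise, take $p,\nu,\gamma,g^\star$ from Proposition 3 and let $\Lambda=\prod_ig^\star(Z_i)$. We claim that
$$\Lambda\ge2e^c\quad\Longrightarrow\quad\operatorname{size}(\mathrm{CLS})\le s. \tag{6}$$
Set $h=1/\gamma-p\nu\ge0$. Then $h+yp=g^\star/\gamma$ is unimodal, and $\int h=1/\gamma-\kappa$. So constraint (3) reduces to $(\widehat{g^\star})^n\ge e^c$. This holds because, by part 3 of Proposition 3,
$$(\widehat{g^\star})^n\ge\Lambda\,\frac{g^\star(1)}{\sup g^\star}\ge\Lambda/2 .$$
Finally, $e^{n\gamma}\ge\Lambda\ge e$ gives $h\le1/\gamma\le n$. Thus $(h,p)$ is feasible, which proves (6).

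By (6) and then (F2),
$$P_\mu(\operatorname{size}(\mathcal A)\le s)\le P_\mu(\Lambda\ge2e^c)+2e^cP_\nu(\operatorname{size}(\mathcal A)\le s)\le P_\mu(\operatorname{size}(\mathrm{CLS})\le s)+2e^c\alpha' .\qquad∎$$

### A.7 Proof of Corollary 7

Write $u=\ln(1/\alpha)$, $w=\ln(n+1)$ and $A=\mathbb E_\nu\sqrt{g^\star}$.

*Part 1.* Let $B$ be the event that the trusting algorithm has size at most $s$. Then $P_\mu(B^c)\le\alpha$, and $P_\nu(B)\le\alpha$ by (F2). Applying Cauchy–Schwarz on $B$ and on $B^c$ gives
$$A^{n_0}\le\sqrt{P_\mu(B)P_\nu(B)}+\sqrt{P_\mu(B^c)P_\nu(B^c)}\le2\sqrt\alpha\le e^{-u/6}.$$
By (6), (F3) and $c\le2u+24w$,
$$P_\mu(\operatorname{size}(\mathrm{CLS})>s)\le\sqrt{2e^c}\,A^n\le\exp\Big(u+12.5\,w-\frac{un}{6n_0}\Big).$$
Under the stated condition on $n$, this is at most $e^{-u}$.

*Part 2.* We have $0<K<\infty$, and $n^{-1}\ln\Lambda\to K$ in $P_\mu$-probability. Fix $\varepsilon\in(0,1)$.

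For $n=\lceil(1+\varepsilon)u/K\rceil$, we have $c=(1+o(1))u$. By (6), CLS meets the budget with probability tending to one.

For $n=\lfloor(1-\varepsilon)u/K\rfloor$, fact (F2) shows that any trusting algorithm meets the budget with probability at most
$$P_\mu\big(\Lambda\ge e^{(1-\varepsilon/2)u}\big)+e^{(1-\varepsilon/2)u}\alpha\ \longrightarrow\ 0 .$$
This also covers smaller $n$, since an algorithm may ignore labels. CLS is itself a trusting algorithm, so both claims follow. ∎

### A.8 Proof of Proposition 8

Let $r$ be the largest integer such that $2R^{20r^2}\le\sqrt n$, where $R=20r+1$. Then $r=\Theta(\sqrt{\ln n/\ln\ln n})$. For $j\in[20r^2]$, let
$$e_j(t)=R^j\,\mathbb I\{t\ge1-R^{-2j}\},\qquad\text{so that}\qquad\int e_ie_j=R^{-|i-j|}.$$
Split the indices into $r$ blocks of size $20r$, and independently draw one uniform index from each block. For the resulting set $\mathcal J$, put
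$$\delta=\frac1{2\sqrt n}\sum_{j\in\mathcal J}e_j,\qquad\mu=\frac12+\delta .$$
By the choice of $r$, we have $\delta\le1/2$. The function $\mu$ is nondecreasing. It is constant on $[1-\sigma,1]$, because $\sigma\le1/n\le R^{-40r^2}$.

*No single algorithm succeeds.* Let $\bar P$ be the average of $P_\mu^n$ over $\mathcal J$, and let $(\mathcal J',\delta')$ be an independent copy of $(\mathcal J,\delta)$. Then
$$1+\chi^2(\bar P\,\|\,P_{1/2}^n)=\mathbb E\Big(1+4\int\delta\delta'\Big)^n\le\mathbb E\exp\Big(|\mathcal J\cap\mathcal J'|+\frac{2r}{R-1}\Big)=\Big(1+\frac{e-1}{20r}\Big)^re^{0.1}<\frac54 .$$
So the total variation distance between $\bar P$ and $P^n_{1/2}$ is below $1/4$. Since $\lambda=1/2$, fact (F2) gives $P_{1/2}(\operatorname{size}\le s)\le1/4$. Hence some $\mathcal J$ has $P_\mu(\operatorname{size}\le s)\le1/2$.

*A tuned algorithm succeeds.* For every $\mathcal J$, the affinity between $P_\mu$ and $P_{1/2}$ satisfies
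$$A=\int\frac{\sqrt{1+2\delta}+\sqrt{1-2\delta}}2\le1-\frac12\int\delta^2\le1-\frac r{8n}.$$
By (F3), some test of $P^n_{1/2}$ against $P^n_\mu$ has both error probabilities at most $e^{-r/8}$, which is at most $\alpha'$ for a suitable $c_0$. Since $\tau=0$ and $\min\{\mu,\lambda\}\equiv1/2$, Theorem 4 provides the required algorithm. ∎

### A.9 Calculations for Section 6

The first two rows follow from Proposition 1 with $s/m=10^{-5}$.

For the other two, take $\nu=\min\{\mu,1/2\}$. This is also the distribution of Proposition 3, with $\ell=1/2$ and $p=10\sigma$ on the top decile. The affinity is
$$A=0.9+0.1\big(\sqrt{0.45}+\sqrt{0.05}\big)<e^{-0.01055}.$$
At $n=7000$ we have $c<140$, so $\sqrt{2e^c}\,A^n<0.1$. Then (6) and (F3) give the third row. Since $A^{220}<0.1$, fact (F3) and Theorem 4 give the last row. ∎
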